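# Robust Nonlinear Regression: Tradeoffs between General Norms Are Decided by Linear Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that resists adversarial attacks in one norm often fails in another. We determine how much of this conflict can be forced by the data. For Gaussian features with any covariance matrix, and for any attack norms, we prove that linear regression is the worst case. If the optimal adversarial risk for one attack is at most $\Gamma\ge1$ times the sum of the optimal risks for several others on all linear problems, then it is at most $O(\Gamma)$ times that sum on every regression or classification problem. The constant is absolute, and no regularity of the ground truth is needed. For independent log-concave features, it turns out that two $\ell_p$ attacks never conflict by more than a constant factor. For such features, not knowing the attacker's norm costs a worst-case factor $\Theta(\sqrt{\log d})$ among $\ell_p$ norms, $\Theta(\log d)$ among symmetric norms and $\Theta(d)$ among unconditional norms.

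## 1 Introduction

Robustness is defined relative to a norm, and it is the attacker who picks the norm. Models trained against one attack are routinely broken by another (Kang et al., 2019). The failure can be unavoidable: Tramèr and Boneh (2019) gave a distribution on which an $\ell_1$ attack and an $\ell_\infty$ attack can each be resisted, but not by the same classifier.

One setting is understood for all norms. In Gaussian linear regression with covariance $\Sigma$ and ground truth $w$, Dohmatob and Scetbon (2023) showed that the best linear model has adversarial risk of order

$$\sigma^2+\min_u\big\{\|u-w\|_\Sigma^2+r^2\|u\|_\star^2\big\}.$$

Here $\sigma^2$ is the noise level, $r$ is the attack strength and $\|\cdot\|_\star$ is the dual norm. This formula turns the comparison of attacks into finite-dimensional geometry. A nonlinear ground truth, however, has much more room to create conflicts. This leads to the question we study.

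**Question 1.** *Suppose each of several attacks is resisted by some accurate predictor. How well can one accurate predictor resist all of them? Can a nonlinear problem be worse in this respect than every linear one?*

**Summary of Contributions.** All results allow arbitrary square-integrable labels and arbitrary Borel predictors.

- *Linear problems are the worst case.* For Gaussian features, comparisons between attacks transfer from linear problems to all problems, with an absolute constant (Theorem 2). The defenses can be merged so that their excess standard risks at most add up.
- *The role of correlations.* For every $\Sigma$, the largest conflict between two unconditional norms is of the order of an explicit number $\kappa(\Sigma)$, which equals 1 for independent features (Theorem 3). We also compute the phase diagram of $\ell_1$ against $\ell_\infty$ under a spiked covariance (Theorem 5).
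- *The price of an unknown norm.* We find its exact order for three classes of norms (Theorem 4).

**Related works.** The formula above extends results of Javanmard et al. (2020), Xing et al. (2021) and Scetbon and Dohmatob (2023). Beyond linear models, see Bahmani (2024) for general lower bounds, Bungert et al. (2023) for the link with regularization, and Morris et al. (2026) for classification in any norm. These works treat one attack at a time. For several attacks, Tramèr and Boneh (2019) and Khoury and Hadfield-Menell (2018) give examples of conflict, while Maini et al. (2020) and Croce and Hein (2020) give training and certification methods. We know of no earlier dimension-free upper bound on the conflict that is valid for every ground truth.

Some special cases have classical relatives. For linear ground truths, our two-point lower bound follows the theory of linear functionals over convex sets and their unions (Donoho, 1994; Cai and Low, 2004). When the attacks degenerate to coordinate axes, Theorem 2 corresponds to the fact that linear functions determine the spectral gap of the Gaussian Gibbs sampler (Amit, 1996). Analytically, we face the problem of interpolating an intersection of spaces (Peetre, 1974), which is usually handled with commuting linear operators. General norms provide no such operators.

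Our main tool is Bochner's identity (Bakry and Émery, 1985), applied to nonlinear functions of a gradient as in Ohta and Sturm (2014). We also need a pointwise Sobolev inequality of the type of Hajłasz (1996). Ambrosio et al. (2018) proved a dimension-free one for Gaussian measures and Hilbert norms. We prove the version we need by a penalization argument in the spirit of Brezis and Stampacchia (1968), and use it only as a tool.

## 2 Problem Formulation

**Notations.** Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm and $\|w\|_\Sigma^2=w^\top\Sigma w$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Data Distribution

The features $x\in\mathbb R^d$ have law $\mu$. The label $y$ has any conditional law given $x$ with $\mathbb Ey^2<\infty$. The ground truth is a Borel version $f_0$ of $\mathbb E[y\mid x]$, and $\sigma^2=\mathbb E(y-f_0(x))^2$. We consider two kinds of features.

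- **(G)** $\mu$ has density $e^{-V}$, with $V$ smooth and $\Sigma^{-1}\preceq\nabla^2V\preceq\beta\Sigma^{-1}$ for a positive-definite $\Sigma$ and some $\beta\ge1$. The main example is $\mu=N(0,\Sigma)$, with $\beta=1$.
- **(I)** The coordinates of $x$ are independent and have log-concave densities. An example is the uniform law on $[0,1]^d$.

We call $\mu$ *smooth log-concave* if it has density $e^{-V}$ with $V$ smooth, convex and of bounded Hessian. This includes (G).

### 2.2 Predictors, Standard and Adversarial Risks

A *ball* is a set $K=\{\delta:\|\delta\|\le r\}$, for some norm and some $r>0$. We write $\|\delta\|_K=\|\delta\|/r$ and $h_K(w)=\max_{\delta\in K}w^\top\delta=r\|w\|_\star$.

**Definition 1 (Risks).** For a Borel predictor $f:\mathbb R^d\to\mathbb R$ and a set $K\ni0$ of perturbations, let

$$E(f,K)=\mathbb E\sup_{\delta\in K}\,(f(x+\delta)-y)^2,\qquad E_{opt}(K)=\inf_fE(f,K).$$

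The excess standard risk of $f$ is $\Delta(f)=\|f-f_0\|_\mu^2$.

For Borel $K$ the supremum is universally measurable. For other sets we use outer expectation. A union of balls describes an attacker who may choose a different norm for each input.

## 3 Analysis of the Optimal Robustness

### 3.1 Adversarial Risk Proxies

Let $\mu$ be smooth log-concave, and let $W$ be the Sobolev space of functions $g$ with $g,\nabla g\in L^2(\mu)$. For a convex penalty $H:\mathbb R^d\to[0,\infty)$, define

$$\Phi(H)=\inf_{g\in W}\Big\{\|g-f_0\|_\mu^2+\int H(\nabla g)\,d\mu\Big\}.$$

Then $\Phi$ is monotone in $H$, and

$$\Phi(tH+c)\le t\,\Phi(H)+c\qquad(t\ge1,\ c\ge0).\tag{1}$$

**Lemma 1.** *If $\mu$ is smooth log-concave, then for every ball $K$,*

$$\sigma^2+\tfrac12\Phi(h_K^2)\ \le\ E_{opt}(K)\ \le\ 50\,\big(\sigma^2+\Phi(h_K^2)\big).$$

### 3.2 Robustness via Linear Regularization

For a ball $K$, let $F_K$ be the function of Dohmatob and Scetbon (2023):

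$$F_K(w)=\min_u\big\{\|u-w\|_\Sigma^2+h_K(u)^2\big\}.$$

Convex duality gives

$$F_K(w)=\max_\delta\big\{2w^\top\delta-\|\delta\|_{\Sigma^{-1}}^2-\|\delta\|_K^2\big\}=\max_{\delta\ne0}\frac{(w^\top\delta)^2}{\|\delta\|_{\Sigma^{-1}}^2+\|\delta\|_K^2}.\tag{2}$$

We use $F_K$ itself as a penalty. At each point $x$, a function $g$ is then charged the optimal risk of the linear problem with ground truth $\nabla g(x)$.

**Theorem 1.** *Under (G), every ball $K$ satisfies*

$$\sigma^2+\tfrac12\Phi(F_K)\ \le\ E_{opt}(K)\ \le\ 100\,\big(\sigma^2+\Phi(F_K)\big).$$

## 4 Characterizing Tradeoffs between Norms

### 4.1 Preliminaries

For balls $K_0,K_1,\dots,K_M$, define the *linear price*

$$\Gamma=\max_{w\ne0}\frac{F_{K_0}(w)}{F_{K_1}(w)+\dots+F_{K_M}(w)},\qquad\bar\Gamma=\max(1,\Gamma).\tag{3}$$

It depends only on $\Sigma$ and the balls. Unless another $K_0$ is specified, we take $K_0=\operatorname{conv}(K_1\cup\dots\cup K_M)$. For two balls, define also the *worst-case price*

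$$\Pi(K_1,K_2)=\sup\frac{\inf_f\,[E(f,K_1)+E(f,K_2)]}{E_{opt}(K_1)+E_{opt}(K_2)},$$

where the supremum is over all label distributions with a nonzero denominator.

Theorem 1 does not by itself relate these quantities, because each ball has its own minimizer in $\Phi$. The next proposition is the heart of the paper. Parts (ii) and (iii) show that one function can serve all the balls. A ball is *unconditional* if it is invariant under sign changes of the coordinates.

**Proposition 1.** *Let $K,K_1,\dots,K_M$ be balls.*

*(i) Under (G), $\Phi(h_K^2)\le2\,\Phi(F_K)$.*

*(ii) Under (G), $\Phi\big(\sum_iF_{K_i}\big)\le\beta\sum_i\Phi(h_{K_i}^2)$.*

*(iii) If $\mu$ is a smooth log-concave product measure and the $K_i$ are unconditional, then $\Phi\big(\sum_ih_{K_i}^2\big)\le\sum_i\Phi(h_{K_i}^2)$.*

We will also use a compactness statement. With constant sequences, it shows that the infimum in $E_{opt}$ is attained.

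**Lemma 2.** *Let $C_1\subset C_2\subset\cdots$ be Borel sets containing $0$, and let $y_n\to y$ almost surely. Suppose that for each $n$, the optimal risk for the label $y_n$ and the set $C_n$ is at most $c<\infty$. Then some $f$ satisfies $E(f,\bigcup_nC_n)\le c$ for the label $y$.*

### 4.2 Main Result

**Theorem 2.** *Assume (G), and let $K_0,K_1,\dots,K_M$ be arbitrary balls.*

*(A) (**Transfer**) For every label distribution,*

$$E_{opt}(K_0)\ \le\ 200\,\beta\bar\Gamma\sum_{i=1}^ME_{opt}(K_i).$$

*(B) (**Sharpness**) Let $\mu=N(0,\Sigma)$. There is a noiseless linear problem for which*

$$E_{opt}(K_0)\ \ge\ \frac{\Gamma}{14}\sum_{i=1}^ME_{opt}(K_i)\ >\ 0.$$

*Moreover, if $M=2$ and $K_0=\operatorname{conv}(K_1\cup K_2)$, then*

$$\Gamma/7\ \le\ \Pi(K_1,K_2)\ \le\ 800\,\Gamma.$$

*(C) (**Accuracy Is Preserved**) Let $K_0=\operatorname{conv}\bigcup_{i\ge1}K_i$. For any predictors $f_1,\dots,f_M$, there is a predictor $f$ with*

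$$\Delta(f)\le\sum_{i=1}^M\Delta(f_i)\qquad\text{and}\qquad E\Big(f,\bigcup_{i=1}^MK_i\Big)\le201\,\beta\bar\Gamma\sum_{i=1}^ME(f_i,K_i).$$

*(D) (**Classification**) Let $y$ take values in any finite set, and let $R_{opt}(K)$ be the infimum over Borel classifiers $c$ of $\mathbb P(\exists\delta\in K:c(x+\delta)\ne y)$. Then*

$$R_{opt}(K_0)\le1600\,\beta\bar\Gamma\sum_{i=1}^MR_{opt}(K_i).$$

This answers Question 1. For Gaussian features, two norms are in conflict on some problem exactly when they are in conflict, to the same order, on a linear one.

**Remark 1 (Free Lunch).** Suppose $K_1,\dots,K_M$ lie in the ellipsoid $\{\|\delta\|_{\Sigma^{-1}}\le1\}$. Then (2) gives $F_{K_i}\ge h_{K_i}^2/2$, while their convex hull has $F_{K_0}\le h_{K_0}^2\le\sum_ih_{K_i}^2$. Thus $\Gamma\le2$, whatever the norms and the covariance. A large conflict requires perturbations of Mahalanobis length greater than 1.

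## 5 Some Consequences

### 5.1 Unconditional Norms and Correlated Features

Let $\kappa(\Sigma)$ be the least $\kappa$ such that $D\Sigma D\preceq\kappa\Sigma$ for all diagonal matrices $D$ with entries $\pm1$. It equals 1 for diagonal $\Sigma$, and it is at most the condition number of the correlation matrix. Put $\kappa_\mu=\beta\kappa(\Sigma)$ under (G), and $\kappa_\mu=1$ under (I).

**Theorem 3.** *(A) Assume (G) or (I). Let $K_1,\dots,K_M$ be unconditional balls, not necessarily distinct. Let $K_0$ be a ball with $h_{K_0}^2\le\sum_{i\ge1}h_{K_i}^2$, such as their convex hull. Then, for every label distribution,*

$$E_{opt}(K_0)\le200\,\kappa_\mu\sum_{i=1}^ME_{opt}(K_i).$$

*(B) For $\mu=N(0,\Sigma)$, the supremum of $\Pi(K_1,K_2)$ over pairs of unconditional balls is $\asymp\kappa(\Sigma)$.*

### 5.2 Unknown Attack Norms

Suppose the defender knows only a class $\mathcal N$ of balls, and fixes a risk budget $\tau$. Let

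$$U_\tau=\bigcup\{K\in\mathcal N:E_{opt}(K)\le\tau\}.$$

This set contains every attack in the class, in every norm and at every strength, that could be resisted within the budget if it were announced in advance. A ball is *symmetric* if it is unconditional and invariant under permutations of the coordinates.

**Theorem 4.** *Let $\mathcal N$ and $m$ be as in Table 1.*

*(A) Assume (G) or (I). For every label distribution and every $\tau$ with $U_\tau\neq\emptyset$, there is one predictor $f$ with*

$$E(f,\operatorname{conv}U_\tau)\lesssim\kappa_\mu\,m\,\tau.$$

*(B) For every $\mu$ with a density, there are a bounded noiseless problem and a budget $\tau>0$ such that $E_{opt}(U_\tau)\gtrsim m\,\tau$.*

| Class $\mathcal N$ (all radii) | Price $m$ |
|---|---|
| $\ell_p$ balls, $1\le p\le\infty$ | $\sqrt{\log d}$ |
| Symmetric balls | $\log d$ |
| Unconditional balls | $d$ |

*Table 1: The price of an unknown norm. Under (I), each entry is exact up to absolute constants.*

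The example in (B) also shows that the sums in Theorems 2(A) and 3(A) cannot be replaced by maxima.

### 5.3 A Phase Diagram: $\ell_1$ against $\ell_\infty$

Let $e=(1,0,\dots,0)$ and $b=(0,1,\dots,1)/\sqrt{d-1}$. Consider

$$\Sigma=I_d+\tfrac\theta2(e+b)(e+b)^\top,\qquad\theta\ge0.$$

One strong feature and many weak ones share a common factor. This is modelled on the example of Tramèr and Boneh (2019).

**Theorem 5.** *For $\mu=N(0,\Sigma)$, the supremum of $\Pi(K_1,K_2)$ over $\ell_1$ balls $K_1$ and $\ell_\infty$ balls $K_2$ is $\asymp\min(1+\theta,d)$.*

The price is therefore bounded on all problems when $\theta\lesssim1$. It grows linearly for $1\ll\theta\ll d$, and saturates at order $d$.

## 6 Concluding Remarks

For Gaussian features, the optimal risk of robust linear regression controls the conflict between attack norms on every learning problem. For unconditional norms, a large conflict can arise only from correlations between the features.

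**Possible Extensions.** The results concern population risks and the existence of predictors. They give no bound on sample size or running time. The proofs also use convexity of each individual attack set, so sparse attacks are not covered.

## A Proof of Theorem 2 (Main Result) and Theorem 1

We use Proposition 1, proved in Appendix B, and Lemmas 1 and 2, proved in Appendix C. Sums over $i$ run from $1$ to $M$.

### A.1 Proof of Theorem 2

**Part (A).** By (3), $F_{K_0}\le\bar\Gamma\sum_iF_{K_i}$. Proposition 1 and (1) give

$$\Phi(h_{K_0}^2)\le2\,\Phi(F_{K_0})\le2\bar\Gamma\,\Phi\Big(\sum_iF_{K_i}\Big)\le2\beta\bar\Gamma\sum_i\Phi(h_{K_i}^2).$$

Applying Lemma 1 at both ends,

$$E_{opt}(K_0)\le50\sigma^2+200\beta\bar\Gamma\sum_i\big(E_{opt}(K_i)-\sigma^2\big)\le200\beta\bar\Gamma\sum_iE_{opt}(K_i).$$

**Part (B).** Let $w$ attain the maximum in (3), and let $y=w^\top x$. The linear predictor with weights $u$ has risk $\mathbb E(|(u-w)^\top x|+h_K(u))^2$. Hence

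$$E_{opt}(K)\le2F_K(w)\quad\text{for every ball }K.\tag{4}$$

We claim that for all balls with $K\subset K'+K''$ and all $f$,

$$E(f,K')+E(f,K'')\ge0.3\,F_K(w).\tag{5}$$

By (2), there is $\delta\in K$ with $\|\delta\|_{\Sigma^{-1}}\le1$ and $(w^\top\delta)^2=F_K(w)$. Write $\delta=\delta'+\delta''$ with $\delta'\in K'$ and $\delta''\in K''$. Let $a'(x)$ and $a''(x)$ be the worst absolute errors of $f$ at $x$ under the two attacks. The point $x+\delta'$ can be reached from $x$ by the first attack and from $x+\delta$ by the second. Therefore

$$(w^\top\delta)^2\le2a'(x)^2+2a''(x+\delta)^2.$$

Integrate against $\min(p(x),p(x+\delta))$, where $p$ is the density of $\mu$. This weight has total mass at least $2\,\mathbb P(N(0,1)>1/2)>0.6$, which proves (5).

Taking $K'=K''=K$ gives $E_{opt}(K)\ge0.15F_K(w)>0$. Together with (4), this proves the first claim.

For two balls, $K_0\subset K_1+K_2$, so (4) and (5) give $\Pi\ge0.15\,\Gamma\ge\Gamma/7$. Also $F_{K_0}\ge F_{K_i}$, so $\Gamma\ge1/2$ and $\bar\Gamma\le2\Gamma$. Since $E(f,K_1)+E(f,K_2)\le2E(f,K_0)$, part (A) gives $\Pi\le800\,\Gamma$.

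**Part (C).** Let $g$ attain $E_{opt}(K_0)$. Let $f(z)$ be the point of the interval $[\min_if_i(z),\max_if_i(z)]$ nearest to $g(z)$. Then $(f-f_0)^2\le\sum_i(f_i-f_0)^2$, which bounds $\Delta(f)$.

For every $i$ and $z$, the value $f(z)$ lies between $g(z)$ and $f_i(z)$. Hence $(f(z)-y)^2\le(g(z)-y)^2+(f_i(z)-y)^2$. Using this for $z\in x+K_i$ gives

$$E\Big(f,\bigcup_iK_i\Big)\le E(g,K_0)+\sum_iE(f_i,K_i).$$

Now apply (A).

**Part (D).** We use an output code (Dietterich and Bakiri, 1995). For a set $S$ of classes, consider regression with the label $\mathbf 1_{y\in S}$. Its optimal risk for $K_i$ is at most $R_{opt}(K_i)$. By (A), some predictor $f_S$ has risk at most $200\beta\bar\Gamma\sum_iR_{opt}(K_i)$ for $K_0$.

Let $S$ be uniformly random, and let $c(z)$ be the first class $k$ minimizing $\mathbb E_S(f_S(z)-\mathbf 1_{k\in S})^2$. Distinct classes satisfy $\mathbb E_S(\mathbf 1_{k\in S}-\mathbf 1_{k'\in S})^2=1/2$. By the triangle inequality, $c(z)\ne y$ therefore implies $\mathbb E_S(f_S(z)-\mathbf 1_{y\in S})^2\ge1/8$. So the adversarial error of $c$ is at most 8 times the average risk of the $f_S$. ∎

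### A.2 Proof of Theorem 1

Since $F_K\le h_K^2$, Proposition 1(i) gives $\Phi(F_K)\le\Phi(h_K^2)\le2\Phi(F_K)$. Now apply Lemma 1. ∎

## B Proof of Proposition 1

Throughout this appendix, $\mu=e^{-V}dx$ is smooth log-concave. The plan is to solve one penalized problem and split its dual solution into one piece per ball.

### B.1 Bochner's Identity and Regularity

For a vector field $\xi$ with Jacobian $D\xi$, put $\nabla^*\xi=\nabla V\cdot\xi-\operatorname{div}\xi$. For smooth compactly supported fields, $\partial_k\nabla^*\xi=\nabla^*\partial_k\xi+(\nabla^2V\,\xi)_k$. Integration by parts then gives

$$\langle g,\nabla^*\xi\rangle=\int\nabla g\cdot\xi\,d\mu,\qquad\langle\nabla^*\xi,\nabla^*\zeta\rangle=\int\big[\xi^\top\nabla^2V\,\zeta+\operatorname{tr}(D\xi\,D\zeta)\big]d\mu.\tag{6}$$

Smooth compactly supported functions are dense in $W$, by cutoff and mollification. As $\nabla^2V$ is bounded, $\nabla^*$ is bounded from $W^d$ to $L^2(\mu)$, and (6) holds for all $g\in W$ and $\xi,\zeta\in W^d$.

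Call a penalty $H\ge0$ *regular* if it is smooth and $cI\preceq\nabla^2H\preceq CI$ for some $0<c\le C$.

**Lemma 3.** *Let $H$ be regular and $f\in L^2(\mu)$. Let $u\in W$ minimize $\|u-f\|_\mu^2+\int H(\nabla u)\,d\mu$. For a smooth convex function $J$ with bounded Hessian, put $\xi_J=\frac12\nabla J(\nabla u)$. Then $\xi_J\in W^d$ and $\nabla^*\xi_H=f-u$. For any two such functions $J,J'$,*

$$\operatorname{tr}(D\xi_J\,D\xi_{J'})\ge0\quad\text{a.e.}\tag{7}$$

*Proof.* The minimizer exists by convexity and coercivity. Write $\xi=\xi_H\in L^2(\mu)$. The Euler–Lagrange equation is $\nabla^*\xi=f-u$ in the sense of distributions. In particular, $\operatorname{div}\nabla H(\nabla u)\in L^2_{loc}$. For regular $H$ this implies $u\in H^2_{loc}$, by interior regularity (Evans, 2010, §8.3.1, Theorem 1).

Let $S=\nabla^2u$. Then $D\xi_J=A_JS$, where $A_J=\frac12\nabla^2J(\nabla u)\succeq0$. The trace in (7) is that of the product of the positive semidefinite matrices $A_J$ and $SA_{J'}S$, so it is nonnegative.

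It remains to show that $S\in L^2(\mu)$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Apply (6) to $\chi\xi$, whose Jacobian is $\chi A_HS+\xi\nabla\chi^\top$. With $|S|$ the Frobenius norm, we obtain

$$\|\chi(f-u)-\xi\cdot\nabla\chi\|_\mu^2\ \ge\ \int\Big[\frac{c^2}4\chi^2|S|^2-C\chi|S||\xi|\Big]d\mu.$$

So $\|\chi S\|_\mu$ is bounded independently of $\chi$. Letting $\chi\uparrow1$ finishes the proof. ∎

### B.2 Duality and Smoothing

Put $H^\sharp(\xi)=\sup_q\{2\xi\cdot q-H(q)\}$. This function is convex and $H^\sharp(0)\le0$, so

$$H^\sharp(t\xi)\le tH^\sharp(\xi)\qquad(0\le t\le1).\tag{8}$$

For $g\in W$ and $\xi\in W^d$, we have

$$\|g-f_0\|_\mu^2\ge2\langle f_0-g,\nabla^*\xi\rangle-\|\nabla^*\xi\|_\mu^2,\qquad H(\nabla g)\ge2\xi\cdot\nabla g-H^\sharp(\xi).$$

Integrating the second inequality and adding the first gives

$$\Phi(H)\ \ge\ \mathcal D(H,\xi):=2\langle f_0,\nabla^*\xi\rangle-\|\nabla^*\xi\|_\mu^2-\int H^\sharp(\xi)\,d\mu.\tag{9}$$

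For regular $H$, both inequalities are equalities at $g=u$ and $\xi=\xi_H$, taken from Lemma 3 with $f=f_0$. Thus $\Phi(H)=\mathcal D(H,\xi_H)$.

Define $\widehat H(q)=\min_p\{|q-p|^2+H(p)\}$. Then

$$\widehat H^\sharp=H^\sharp+|\cdot|^2.\tag{10}$$

Conjugation preserves smoothness together with two-sided Hessian bounds, so $\widehat H$ is regular when $H$ is. Under (G), the change of variables $x\mapsto\Sigma^{-1/2}x$, $K\mapsto\Sigma^{-1/2}K$ lets us assume $\Sigma=I$. Then $F_K=\widehat{h_K^2}$ and $I\preceq\nabla^2V\preceq\beta I$.

For each ball $K$ and each $\eta>0$, there is a norm $N$, smooth away from the origin, with

$$h_K\le N\le(1+\eta)h_K.\tag{11}$$

Indeed, take a multiple of $(\sum_j(\delta_j\cdot q)^{2k})^{1/2k}$, for a fine finite net $(\delta_j)$ of $K$ and a large integer $k$. The function $N^2$ has a Lipschitz gradient. Convolve it with a narrow isotropic Gaussian and add a small multiple of $|q|^2$. Starting from a finer approximation in (11), this gives a regular $H$ with

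$$h_K^2\le H\le(1+\eta)h_K^2+\eta.$$

The same bounds then hold between $\widehat{h_K^2}$ and $\widehat H$. If $K$ is unconditional, a sign-invariant net makes $H$ even in each coordinate.

By (1) and monotonicity, it now suffices to prove Proposition 1 with regular penalties $H,H_i$ in place of $h_K^2,h_{K_i}^2$, and with $\widehat H,\widehat H_i$ in place of $F_K,F_{K_i}$.

### B.3 The Three Inequalities

**Part (i).** Let $\xi=\xi_H$. By (6), (7) and $\nabla^2V\succeq I$, we have $\|\xi\|_\mu\le\|\nabla^*\xi\|_\mu$. So (8), (9) and (10) give

$$\Phi(\widehat H)\ge\mathcal D(\widehat H,\xi/2)\ge\langle f_0,\nabla^*\xi\rangle-\tfrac14\|\nabla^*\xi\|_\mu^2-\tfrac14\|\xi\|_\mu^2-\tfrac12\int H^\sharp(\xi)\,d\mu\ge\tfrac12\Phi(H).$$

**Part (ii).** Let $u$ be the minimizer for the penalty $H=\sum_i\widehat H_i$. Put $\xi_i=\frac12\nabla\widehat H_i(\nabla u)$ and $\xi=\sum_i\xi_i=\xi_H$. The suprema defining $H^\sharp(\xi)$ and $\widehat H_i^\sharp(\xi_i)$ are all attained at $q=\nabla u$. Hence $H^\sharp(\xi)=\sum_i\widehat H_i^\sharp(\xi_i)$, and by (10),

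$$\Phi(H)=2\langle f_0,\nabla^*\xi\rangle-\|\nabla^*\xi\|_\mu^2-\sum_i\|\xi_i\|_\mu^2-\sum_i\int H_i^\sharp(\xi_i)\,d\mu.\tag{12}$$

By (7), the cross terms in $\operatorname{tr}((D\xi)^2)$ are nonnegative. So (6) gives

$$\sum_i\|\nabla^*\xi_i\|_\mu^2\le\int\operatorname{tr}\big((D\xi)^2\big)d\mu+\beta\sum_i\|\xi_i\|_\mu^2\le\|\nabla^*\xi\|_\mu^2+\beta\sum_i\|\xi_i\|_\mu^2.\tag{13}$$

Apply (9) to the penalty $H_i$ and the field $\xi_i/\beta$, and sum over $i$. By (8) and (13),

$$\beta\sum_i\Phi(H_i)\ge2\langle f_0,\nabla^*\xi\rangle-\frac1\beta\|\nabla^*\xi\|_\mu^2-\sum_i\|\xi_i\|_\mu^2-\sum_i\int H_i^\sharp(\xi_i)\,d\mu.$$

By (12), the right side is at least $\Phi(H)$.

**Part (iii).** Let $u$ be the minimizer for $H=\sum_iH_i$, and put $\xi_i=\frac12\nabla H_i(\nabla u)$ and $\xi=\sum_i\xi_i$. Each $H_i$ is convex and even in each coordinate, so the $k$th coordinate of $\xi_i$ has the sign of $\partial_ku$. Since $\nabla^2V$ is diagonal and nonnegative, $\xi_i^\top\nabla^2V\,\xi_j\ge0$.

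By (6) and (7), $\langle\nabla^*\xi_i,\nabla^*\xi_j\rangle\ge0$ for all $i,j$. Hence $\sum_i\|\nabla^*\xi_i\|_\mu^2\le\|\nabla^*\xi\|_\mu^2$. As before, $H^\sharp(\xi)=\sum_iH_i^\sharp(\xi_i)$. Therefore

$$\sum_i\Phi(H_i)\ge\sum_i\mathcal D(H_i,\xi_i)\ge\mathcal D(H,\xi)=\Phi(H).\qquad∎$$

## C Technical Proofs

### C.1 Proof of Lemma 1: Lower Bound

Fix $f$ and let $a(x)=\sup_{\delta\in K}|f(x+\delta)-f_0(x)|$. Conditioning on $x$ gives $E(f,K)\ge\sigma^2+\|a\|_\mu^2$. We show that $\Phi(h_K^2)\le2\|a\|_\mu^2$.

Clipping both $f$ and $f_0$ to $[-T,T]$ does not increase $a$, and $\sqrt\Phi$ is 1-Lipschitz in $f_0\in L^2(\mu)$. So we may assume that $f$ and $f_0$ are bounded.

Let $Q(x,t)$ be the supremum of $f$ on $x+tK$ if $t\ge0$, and the infimum of $f$ on $x+|t|K$ if $t\le0$. It is nondecreasing in $t$, and $|Q(x,t)-f_0(x)|\le a(x)$ for $|t|\le1$. If $\|x'-x\|_K=\eta$, then

$$Q(x',t)\le Q(x,t+\eta).$$

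Indeed, the two balls involved are nested when $t\ge0$ or $t\le-\eta$, and they intersect otherwise.

Fix $0<\rho<1$ and put $g(x)=\frac1{2\rho}\int_{-\rho}^\rho Q(x,t)\,dt$. Then $|g-f_0|\le a$. For $\eta\le1-\rho$,

$$g(x')-g(x)\le\frac1{2\rho}\Big[\int_\rho^{\rho+\eta}Q(x,t)\,dt-\int_{-\rho}^{-\rho+\eta}Q(x,t)\,dt\Big]\le\frac{\eta\,a(x)}\rho.$$

So $g$ is bounded and Lipschitz, with $h_K(\nabla g)\le a/\rho$ almost everywhere. Thus $\Phi(h_K^2)\le(1+\rho^{-2})\|a\|_\mu^2$. Let $\rho\uparrow1$. ∎

### C.2 Proof of Lemma 1: Upper Bound

We need the following pointwise inequality.

**Lemma 4.** *Let $\mu$ be smooth log-concave. Let $N$ be a norm that is smooth away from the origin, with dual norm $N_\star$. For every Borel $g\in W$ there is a Borel $G:\mathbb R^d\to[0,\infty]$ such that $\|G\|_\mu^2\le12\,\|N(\nabla g)\|_\mu^2$ and*

$$|g(x)-g(x')|\le N_\star(x-x')\max(G(x),G(x'))\qquad\text{for all }x\ne x'.$$

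*Proof.* Lipschitz constants refer to $N_\star$. Put $s=N(\nabla g)$. For $L>0$, let $v=v_L$ be the projection of $g$, in $L^2(\mu)$, onto the $L$-Lipschitz functions. Let $B_L=\{v\ne g\}$.

*Step 1: The projection reduces the gradient.* Let $\vartheta$ be a mollification of $t\mapsto(t-L/2)_+$ that vanishes near $0$. Then $J=\vartheta\circ N$ is smooth and convex, with bounded gradient and Hessian. We show that

$$\int J(\nabla v)\,d\mu\le\int J(\nabla g)\,d\mu.\tag{14}$$

Let $\psi\ge0$ be smooth and convex, vanishing exactly on $(-\infty,L]$, with $\psi''=1$ for large arguments. The penalty $H_n(q)=n\psi(N(q))+|q|^2/n$ is regular. Let $u_n$ be the minimizer in Lemma 3 for $H_n$ and $f=g$.

For every $L$-Lipschitz $v'$, minimality gives

$$\|u_n-g\|_\mu^2+n\int\psi(N(\nabla u_n))\,d\mu\le\|v'-g\|_\mu^2+O(1/n).$$

So $(u_n)$ is bounded in $W$. By weak lower semicontinuity, each weak limit point is $L$-Lipschitz and at least as close to $g$ as any $v'$. Hence $u_n\to v$ weakly in $W$.

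The fields $\xi_J$ and $\xi_{H_n}-\nabla u_n/n$ are nonnegative multiples of the same vector $\nabla N(\nabla u_n)$, and both vanish where $\nabla u_n=0$. Convexity of $J$, (6) and (7) therefore give

$$\int[J(\nabla g)-J(\nabla u_n)]\,d\mu\ge2\int\xi_J\cdot\nabla(g-u_n)\,d\mu=2\langle\nabla^*\xi_J,\nabla^*\xi_{H_n}\rangle\ge\frac2n\int\xi_J^\top\nabla^2V\,\nabla u_n\,d\mu.$$

The right side tends to zero, and (14) follows by weak lower semicontinuity.

*Step 2: $N(\nabla v)=L$ almost everywhere on $B_L$.* Assume $\mu(B_L)>0$. The projection satisfies $\langle g-v,v'-v\rangle\le0$ for all $L$-Lipschitz $v'$. Taking $v'=v\pm1$ shows that the measures $\nu_\pm=(g-v)_\pm\,\mu$ have equal mass. They have finite first moments, and $v$ maximizes $\int v'\,d(\nu_+-\nu_-)$ among $L$-Lipschitz $v'$.

By the Kantorovich–Rubinstein theorem (Villani, 2003, Theorems 1.3 and 1.14), this maximum equals $L\int N_\star(x-x')\,d\pi$ for some coupling $\pi$ of $\nu_+$ and $\nu_-$. Hence $v(x)-v(x')=LN_\star(x-x')$ for $\pi$-almost every pair. Also $x\ne x'$, since $\nu_+$ and $\nu_-$ are mutually singular.

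For such a pair, $v$ is affine with slope $L$ on the segment $[x',x]$. So $N(\nabla v)=L$ at either endpoint if $v$ is differentiable there. Rademacher's theorem proves the claim.

*Step 3: Summing over $L$.* We have $\nabla v=\nabla g$ almost everywhere outside $B_L$. So (14) and Step 2 give $\vartheta(L)\mu(B_L)\le\int\vartheta(s)\,d\mu$. Removing the mollification,

$$\mu(B_L)\le\frac2L\int(s-L/2)_+\,d\mu.$$

Let $G(x)=\sup\{2L:L\in2^{\mathbb Z},\ x\in B_L\}$, with $\sup\emptyset=0$. If $L\in2^{\mathbb Z}$ and $L\ge\max(G(x),G(x'))$, then $g=v_L$ at both $x$ and $x'$. This gives the pointwise inequality.

If $s>0$ and $\ell$ is the largest power of two below $2s$, then

$$\sum_{L\in2^{\mathbb Z}}L(s-L/2)_+=2\ell s-\tfrac23\ell^2\le\tfrac32s^2.$$

Hence $\|G\|_\mu^2\le\sum_{L\in2^{\mathbb Z}}4L^2\mu(B_L)\le12\|s\|_\mu^2$. ∎

To finish the proof of Lemma 1, fix a Borel $g\in W$ and $\eta>0$. Take $N$ as in (11), so that $N_\star\le\|\cdot\|_K$. Take $G$ from Lemma 4, and put $a=|g-f_0|+(2+\eta)G$. Then

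$$|f_0(x)-f_0(x')|\le a(x)+a(x')\qquad\text{whenever }\|x-x'\|_K\le2+\eta.\tag{15}$$

Define

$$f(z)=\inf\{f_0(x')+a(x'):\|x'-z\|_K<1+\eta\}.$$

This function is upper semicontinuous, so it remains Borel after its infinite values are replaced by $0$.

Suppose $a(x)<\infty$ and $z\in x+K$. The choice $x'=x$ gives $f(z)\le f_0(x)+a(x)$, and (15) gives $f(z)\ge f_0(x)-a(x)$. Thus $\sqrt{E(f,K)}\le\sigma+\|a\|_\mu$. Letting $\eta\to0$,

$$\sqrt{E_{opt}(K)}\le\sigma+\|g-f_0\|_\mu+\sqrt{48}\,\|h_K(\nabla g)\|_\mu.$$

The Cauchy–Schwarz inequality gives the constant $1+1+48=50$. ∎

### C.3 Proof of Lemma 2

Choose $f_n$ such that $b_n=\sup_{\delta\in C_n}|f_n(x+\delta)-y_n|$ has $\mathbb Eb_n^2\le c+1/n$. By weak compactness and Mazur's lemma, there are finite convex combinations $\bar b_n$ of $\{b_k:k\ge n\}$ that converge almost surely to some $b$ with $\mathbb Eb^2\le c$.

Form $\bar f_n$ and $\bar y_n$ with the same weights. Then $\bar y_n\to y$ almost surely, and $|\bar f_n(x+\delta)-\bar y_n|\le\bar b_n$ for all $\delta\in C_n$. Let $f=\limsup_n\bar f_n$ where this is finite, and $f=0$ elsewhere. Almost surely, $|f(x+\delta)-y|\le b$ for every $\delta\in\bigcup_nC_n$. ∎

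## D Other Proofs

### D.1 Proof of Theorem 3

**Part (A) under (G).** By Theorem 2(A), it suffices to prove

$$\Gamma\le\kappa:=\kappa(\Sigma).\tag{16}$$

Inverting the inequality that defines $\kappa$ gives $\|D\delta\|_{\Sigma^{-1}}^2\le\kappa\|\delta\|_{\Sigma^{-1}}^2$ for all sign matrices $D$. By convexity, this holds for every diagonal $D$ with entries in $[-1,1]$. Convex duality gives

$$F_{K_0}(w)\le\min_u\Big\{\|u-w\|_\Sigma^2+\sum_ih_{K_i}(u)^2\Big\}=\max_{\delta=\delta_1+\dots+\delta_M}\Big\{2w^\top\delta-\|\delta\|_{\Sigma^{-1}}^2-\sum_i\|\delta_i\|_{K_i}^2\Big\}.$$

Take a maximizer. Replace the $k$th coordinate $\delta_i(k)$ by $\delta(k)|\delta_i(k)|/\sum_j|\delta_j(k)|$, with $0/0=0$. This preserves $\delta$ and increases no $|\delta_i(k)|$. By unconditionality it increases no $\|\delta_i\|_{K_i}$.

Now $\delta_i=D_i\delta$ for nonnegative diagonal matrices with $\sum_iD_i\preceq I$. With independent random signs $\varepsilon_i$,

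$$\sum_i\|\delta_i\|_{\Sigma^{-1}}^2=\mathbb E\Big\|\sum_i\varepsilon_iD_i\delta\Big\|_{\Sigma^{-1}}^2\le\kappa\|\delta\|_{\Sigma^{-1}}^2.$$

Inserting $\delta_i/\kappa$ in the first maximum of (2) and summing gives $\sum_iF_{K_i}(w)\ge F_{K_0}(w)/\kappa$. This is (16).

**Part (A) under (I).** If $\mu$ is smooth log-concave, Lemma 1 and Proposition 1(iii) give the claim with constant 100.

In general, let $\mu_n=\mu*N(0,I/n)$. This is a log-concave product measure whose potential is smooth with Hessian at most $nI$. Also $\mu_n\to\mu$ in total variation. Keep a version of the conditional law of $y$ fixed on all of $\mathbb R^d$.

If $|y|\le T$, predictors may be clipped to $[-T,T]$, so all losses are at most $4T^2$. The optimal risks under $\mu_n$ then converge to those under $\mu$, and the inequality passes to the limit. For unbounded $y$, clipping the label to $[-n,n]$ increases no $E_{opt}(K_i)$. Lemma 2, with $C_n=K_0$, finishes the proof.

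**Part (B).** The upper bound follows from (16) and Theorem 2(B). For the lower bound, choose a sign matrix $D$ and $v\ne0$ such that $w=Dv$ has $\|w\|_\Sigma^2=\kappa\|v\|_\Sigma^2$.

Let $K_1$ be the box with half-width $1/R$ on the coordinates where $D=1$, and half-width $R$ on the others. Let $K_2$ be the box with these widths exchanged. Then $h_{K_1}(w+v)$ and $h_{K_2}(w-v)$ tend to zero as $R\to\infty$. So $F_{K_i}(w)\le\|v\|_\Sigma^2+o(1)$ for $i=1,2$.

The convex hull $K_0$ contains $[-R/2,R/2]^d$. Taking $\delta=\Sigma w$ in (2) gives $F_{K_0}(w)\ge\|w\|_\Sigma^2-o(1)$. Thus $\Gamma\ge\kappa/2-o(1)$, and Theorem 2(B) applies. ∎

### D.2 Proof of Theorem 4

**Lemma 5.** *Let $\mathcal N$ and $m$ be as in Table 1. Every nonempty finite family $\mathcal K\subset\mathcal N$ contains $K_1,\dots,K_M$, with repetitions allowed and $M\lesssim m$, such that*

$$\max_{K\in\mathcal K}h_K^2\le\sum_{i=1}^Mh_{K_i}^2.$$

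*Proof.* An absolute constant on the right can be removed by repeating balls.

*Unconditional balls.* We use the maximum-volume argument (see Mikhalev and Oseledets, 2018). Let $T$ be a compact spanning subset of a $k$-dimensional Euclidean space. Choose $t_1,\dots,t_{2k-1}\in T$ to maximize the determinant of $P=\sum_it_it_i^\top$. For $t\in T$, put $P'=P+tt^\top$.

The $2k$ numbers $t^\top P'^{-1}t$ and $t_i^\top P'^{-1}t_i$ sum to $k$. Deleting one of the vectors multiplies $\det P'$ by one minus its number. By maximality, $t$ has the smallest number, so $t^\top P'^{-1}t\le1/2$. Hence $tt^\top\preceq P'/2$, that is, $tt^\top\preceq P$.

Apply this to the orthogonal projection of $\bigcup\mathcal K$ onto a $k$-dimensional subspace $Z$. We obtain $2k-1$ balls in $\mathcal K$ with

$$\max_{K\in\mathcal K}h_K(q)^2\le\sum_ih_{K_i}(q)^2\qquad(q\in Z).\tag{17}$$

The choice $Z=\mathbb R^d$ settles this case.

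*Symmetric balls.* Let $q^*$ be the decreasing rearrangement of $(|q_1|,\dots,|q_d|)$. Put $\bar q_l=q^*_{2^j}$ for $2^j\le l<2^{j+1}$. Then $q^*_l\le\bar q_l\le q^*_{\lceil l/2\rceil}$. Separating odd and even indices gives $h_K(q)\le h_K(\bar q)\le2h_K(q)$ for every symmetric $K$.

The vectors $\bar q$ lie in a subspace $Z$ of dimension $\lfloor\log_2d\rfloor+1$. So (17) gives $\max_Kh_K^2\le4\sum_ih_{K_i}^2$ on $\mathbb R^d$, with $O(\log d)$ balls.

*$\ell_p$ balls.* Write $h_K(q)=r_K\|q\|_{1/s_K}$ with $s_K\in[0,1]$. Put $\Lambda=\log d$, $n=\lceil\sqrt\Lambda\rceil$ and $\ell_K(\lambda)=\log r_K+\lambda s_K$. For $\lambda\in[0,\Lambda]$, let $K(\lambda)$ maximize $\ell_K(\lambda)$ over $\mathcal K$. Its slope $s(\lambda)=s_{K(\lambda)}$ is nondecreasing in $\lambda$.

The pair $(\lfloor n\lambda/\Lambda\rfloor,\lfloor ns(\lambda)\rfloor)$ therefore takes at most $2n+1$ values. For each value, choose one $\lambda'$ giving it and keep the ball $K(\lambda')$. If $\lambda$ and $\lambda'$ give the same value, then

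$$\ell_{K(\lambda)}(\lambda)-\ell_{K(\lambda')}(\lambda)\le(s(\lambda)-s(\lambda'))(\lambda-\lambda')\le\Lambda/n^2\le1.$$

Fix $q\ne0$ and $K\in\mathcal K$. By Hölder's inequality, $\varphi(s)=\log\|q\|_{1/s}$ is convex, nondecreasing and $\Lambda$-Lipschitz on $[0,1]$. Let $\lambda\in[0,\Lambda]$ be a subgradient at $s_K$. Some kept ball $K'$ has $\ell_{K'}(\lambda)\ge\ell_K(\lambda)-1$. Then

$$\log h_{K'}(q)\ge\log r_{K'}+\varphi(s_K)+\lambda(s_{K'}-s_K)\ge\log h_K(q)-1.\qquad∎$$

**Part (A).** The interiors of the sets $2K$, over all $K\in\mathcal N$ with $E_{opt}(K)\le\tau$, cover $U_\tau$. Choose a countable subcover, given by balls $K^1,K^2,\dots$ Let $C_n=2\operatorname{conv}(K^1\cup\dots\cup K^n)$, so that $\operatorname{conv}U_\tau\subset\bigcup_nC_n$.

We have $h_{C_n}^2=4\max_{j\le n}h_{K^j}^2$. Lemma 5, with each ball repeated four times, and Theorem 3(A) give $E_{opt}(C_n)\lesssim\kappa_\mu m\tau$ uniformly in $n$. Now apply Lemma 2.

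**Part (B).** In each class there are $k\gtrsim m$ balls $K_j$ and vectors $v_j$ such that

$$h_{K_j}(v_j)=1,\qquad\sum_lh_{K_j}(v_l)^2\le2\qquad\text{for every }j.\tag{18}$$

For $d<4$ one ball suffices. For $d\ge4$, let $\mathbf 1_t$ be the indicator vector of the first $t$ coordinates, and choose as follows.

- *Unconditional balls.* Let $v_l$ be the $l$th basis vector, and $h_{K_j}(q)=|q_j|+d^{-1}\sum_{l\ne j}|q_l|$.
- *Symmetric balls.* For $0\le j,l\le\log_4d$, let $v_l=2^{-l}\mathbf 1_{4^l}$ and $h_{K_j}(q)=2^{-j}\sum_{t\le4^j}q^*_t$. Then $h_{K_j}(v_l)=2^{-|j-l|}$.
- *$\ell_p$ balls.* Let $n=\lfloor\sqrt{\log_4d}\rfloor$. For $0\le j,l\le n$, let $v_l=2^{-l^2}\mathbf 1_{4^{nl}}$ and $h_{K_j}(q)=2^{-j^2}\|q\|_{n/j}$. Then $h_{K_j}(v_l)=2^{-(j-l)^2}$.

Partition $\mathbb R^d$ into $k$ parallel slabs $\Omega_l$, each of probability $1/k$. For small $\eta>0$, let

$$y=f_0(x)=\cos(\pi v_l^\top x/\eta)\qquad(x\in\Omega_l).$$

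The probability that $\eta K_j$ can move $x$ to another slab tends to zero with $\eta$. By (18), $E(f_0,\eta K_j)\le2\pi^2/k+o(1)$. With $\tau=20/k$ and $\eta$ small, $U_\tau$ therefore contains $U=\bigcup_j\eta K_j$.

Let $f$ be any predictor, and let $a(x)$ be its worst absolute error at $x$ under $U$. Choose $\delta_l\in K_l$ with $v_l^\top\delta_l=1$. If both $x$ and $x'=x+\eta\delta_l$ lie in $\Omega_l$, then $f_0(x')=-f_0(x)$. The point $x'$ can be reached from both, so

$$a(x)^2+a(x')^2\ge2f_0(x)^2.$$

Integrate over these $x$ against $\min(p(x),p(x'))$, where $p$ is the density of $\mu$, and sum over $l$. Continuity of translation in $L^1$ gives $\|a\|_\mu^2\ge\|f_0\|_\mu^2-o(1)$, uniformly in $f$. By the Riemann–Lebesgue lemma, $\|f_0\|_\mu^2\to1/2$. For small $\eta$ we conclude that $E_{opt}(U_\tau)\ge1/3=k\tau/60$. ∎

### D.3 Proof of Theorem 5

By Theorem 2(B), it suffices to estimate $\Gamma$. Since $I\preceq\Sigma\preceq(1+\theta)I$, (16) gives $\Gamma\le1+\theta$.

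Let $r_1$ and $r_2$ be the two radii. If $r_1\le\sqrt d\,r_2$, then $K_0\subset\sqrt d\,K_2$. Otherwise $K_0\subset\sqrt d\,K_1$. As $F_{tK}\le t^2F_K$ for $t\ge1$, we get $\Gamma\le d$.

For the lower bound, put $t=\sqrt{1+\theta}$, $r_1=t$, $r_2=t/\sqrt{d-1}$ and $w=e+b$. The vector $\delta=t(e+b)/2$ lies in $K_0$, and it has $\|\delta\|_{\Sigma^{-1}}^2=1/2$ and $w^\top\delta=t$. By (2), $F_{K_0}(w)\ge2t^2/3$.

In the definition of $F_{K_i}(w)$, take $u=2b$ for $K_1$ and $u=2e$ for $K_2$. In both cases $u-w=\pm(b-e)$ is orthogonal to $e+b$, so $F_{K_i}(w)\le2+4t^2/(d-1)$. Hence

$$\Gamma\ge\frac{t^2}{6+12t^2/(d-1)}\asymp\min(1+\theta,d).\qquad∎$$
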